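\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\opt}{\mathrm{opt}}

\title{Vertex Ordering for Exact Clique Listing:\\ Almost Matching the Best Orders without Finding Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ordered listers such as kClist find the $k$-cliques of a graph by ordering its vertices and recursing into forward neighborhoods. The orders are chosen by heuristics, and a poor choice can cost a factor linear in the number $n$ of vertices. We show that almost the full benefit of the best orders is available without knowing them. For every fixed $k\ge3$ and $\varepsilon>0$, a randomized algorithm lists all $k$-cliques of any graph with $m$ edges in expected time $O(n^{\varepsilon}(m+W))$. Here $W$ is the number of candidate tests made on that graph by the best ordered lister, which receives a separate order for each recursive call at no cost. The listers we compare against branch on vertices, intersect by scanning, and do not prune calls. By contrast, for the single-order adaptive lister of Mirsohi, Gorgi and Hajihashemi and every $k\ge4$, we show that the best order is NP-hard to approximate within $n^{1-\varepsilon}$. The algorithm uses a dichotomy: if good orders exist, then either many neighborhoods can be solved cheaply, or a prefix of the hidden order is a small set that retains many edges. In the second case, random walks split the problem into smaller ones with little overlap. The result is asymptotic, and we claim no practical speedup.
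\end{abstract}

\section{Introduction}
Listing the cliques of a fixed size $k$ is the first step of many methods for finding communities and dense subgraphs \cite{kclist,li}. The standard exact algorithms order the vertices and look for each clique among the later neighbors of its first vertex \cite{cn,kclist}. Every order gives the right answer, and much of the research on these algorithms asks which order makes them fast \cite{lecuyer,li,mgh}.

\paragraph{Problem.}
Throughout, $G=(V,E)$ is a simple graph with $n$ vertices, $m$ edges and no isolated vertices. Given an order $\pi$, we write $N^+_\pi(v)$ for the neighbors of $v$ that follow it, its \emph{forward neighborhood}, and $d^+_\pi(v)$ for their number. Listing triangles by scanning the shorter forward neighborhood on each edge \cite{aot} takes
\[
\Lambda_G(\pi)=\sum_{uv\in E}\min\{d^+_\pi(u),d^+_\pi(v)\}
\]
\emph{candidate tests}, one for each scanned vertex.

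An \emph{ordered lister} for $k$-cliques applies this idea recursively. A call holds a clique $P$ and a candidate set $C(P)$, starting from $C(\emptyset)=V$. It chooses any order $\pi_P$ of $C(P)$. For $u\in C(P)$, the set $C(P+u)$ is the forward neighborhood of $u$ in $G[C(P)]$. The call finds the edges of all the graphs $G[C(P+u)]$ as follows: for each edge $uv$ of $G[C(P)]$, it scans a list that contains $C(P+u)$ or one that contains $C(P+v)$. If $|P|=k-3$, the edges found complete $k$-cliques. Otherwise the call recurses on every $P+u$. The \emph{work} of the lister is its total number of candidate tests.

The algorithm kClist \cite{kclist} is the ordered lister that uses one global order and scans $C(P+v)$ for the later endpoint $v$. The adaptive lister of Mirsohi, Gorgi and Hajihashemi \cite[Appendix E]{mgh} also uses one global order, and its work is
\begin{equation}\label{eq:W}
W_k(\pi)=\sum_{j=2}^{k-1}\ \sum_{j\text{-cliques }P+v,\ v\text{ last}}\min\{|C(P)|,d^+_\pi(v)\}.
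\end{equation}
We ask whether one algorithm, charged for all of its time, can keep up on every graph with the ordered lister that is best for that graph.

\paragraph{Prior work and open questions.}
Degeneracy orders have worst-case guarantees \cite{kclist}, but on a given graph they can lose a factor $\Omega(n)$ against the best order (Section~\ref{sec:bench}). For triangles, optimal ordering is NP-hard \cite{lecuyer,mgh}. Mirsohi et al.\ \cite{mgh} show that $\Lambda_G$ is concave in the forward degrees and use this to improve orders. They report two obstacles. Optimizing the order takes more time than it saves. Moreover, for $k\ge4$ the work is no longer a local function of the degrees, so their method does not apply, and they leave $k$-cliques as a future direction. We know of no earlier algorithm for $k\ge4$ with a nontrivial guarantee relative to the best order.

\paragraph{Our results.}
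The answer is yes, up to a factor $n^\varepsilon$. In particular, the exponent achieved by the best orders on any family of graphs can be approached arbitrarily closely.
\begin{enumerate}
\item \textbf{Listing.} For every fixed $k\ge3$ and $\varepsilon>0$, all $k$-cliques can be listed in expected time $O(n^\varepsilon(m+W))$, where $W$ is the least work of any ordered lister on the input graph. The algorithm is randomized and always correct (Theorem~\ref{thm:main}).
\item \textbf{Complexity.} For every $k\ge4$, the minimum of $m+W_k(\pi)$ is NP-hard to approximate within $n^{1-\varepsilon}$ (Theorem~\ref{thm:hard}). So for the lister of Eq.~\eqref{eq:W}, we nearly match an order that cannot even be approximated efficiently.
\item \textbf{Joins.} The listing theorem follows from a statement about Loomis--Whitney joins in which both the algorithm and its competitor may discard tuples at a price (Theorem~\ref{thm:priced}). The prices make an induction on $k$ possible.
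\end{enumerate}
The constants in the running time are very large, and the algorithm stores all cliques of size less than $k$.

\section{Related Work}
\paragraph{Ordered listing.}
Chiba and Nishizeki \cite{cn} bound clique listing in terms of arboricity, and kClist takes time $O(km(\delta/2)^{k-2})$ at degeneracy $\delta$ \cite{kclist}. Li et al.\ \cite{li} study ordering heuristics, including reordering inside neighborhoods and pruning by colors. Wang, Yu and Long \cite{ebb} branch on edges and replace $\delta$ by a smaller truss parameter. Algebraic methods give output-sensitive bounds \cite{dmvx}, most recently $\tilde O(m^{k/2-\varepsilon_k}+t)$ for $t$ cliques and some $\varepsilon_k>0$ \cite{bg}. These bounds depend on a few parameters of the graph, and the algebraic ones are incomparable with ours. The closest work is \cite{mgh}, from which we take the question and the cost $W_k$. That paper proves that deleting $\Lambda_G(\pi)$ edges makes $G$ bipartite, and our base case rests on a weighted strengthening of this observation.

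\paragraph{Instance-optimal joins.}
Loomis--Whitney joins have worst-case optimal algorithms \cite{nprr}. Minesweeper \cite{mine} and Tetris \cite{tetris} have bounds in terms of certificates that depend on a given order of the domain, and Alway, Blais and Saliho\u{g}lu \cite{alway} study how to choose that order. Our recursion follows the familiar scheme of splitting a join while a product of cardinalities decreases \cite{marx}.

\paragraph{Small sets and random walks.}
The idea of decomposing a graph along small non-expanding sets, at a polynomially small scale, is due to Arora, Barak and Steurer \cite{abs}. Random walks find such sets \cite{abs,kl,ogt,ow}, because a walk cannot spread quickly at every step. Lemma~\ref{lem:cluster} uses the same principle. We prove it in full because we need almost-linear time, sets that may retain only a polynomially small share of their edges, and an output that is not too small.

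\section{The Work of Ordered Clique Listing}
\subsection{A benchmark for all ordered listers}\label{sec:bench}
Define
\[
\Lambda^*_3(G)=\min_\pi\Lambda_G(\pi),\qquad
\Lambda^*_r(G)=\min_\pi\sum_{v\in V}\Lambda^*_{r-1}\big(G[N^+_\pi(v)]\big)\quad(r\ge4),
\]
and let $\OPT_k(G)=m+\sum_{r=3}^k\Lambda^*_r(G)$. Each term is minimized separately, which can only make the benchmark smaller.

\begin{proposition}[Benchmark]\label{prop:bench}
Every ordered lister for $k$-cliques does work at least $\OPT_k(G)-m$ on $G$. Moreover, $G$ has at most $\Lambda^*_r(G)$ cliques of size $r$.
\end{proposition}

\begin{theorem}[Almost matching the best orders]\label{thm:main}
For every fixed $k\ge3$ and $\varepsilon>0$, there is a randomized word-RAM algorithm that lists each $k$-clique of any graph $G$ exactly once, in expected time $O(n^\varepsilon\,\OPT_k(G))$.
\end{theorem}

Both are proved in Appendix~\ref{app:proofs}. To see how much the order can matter, take a balanced complete $(k-1)$-partite graph. Ordering it part by part gives $\Lambda^*_k=0$, so $\OPT_k=O(n^{k-1})$. Repeatedly removing a vertex of minimum degree instead interleaves the parts. Under that order, each $(k-3)$-clique in the first half leaves two interleaved parts of linear size as candidates, and the total work is $\Omega(n^k)$.

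\subsection{Complexity of choosing an order}
\begin{theorem}[Complexity]\label{thm:hard}
For every fixed $k\ge4$ and $\varepsilon>0$, it is NP-hard to approximate $\min_\pi(m+W_k(\pi))$ within a factor $n^{1-\varepsilon}$.
\end{theorem}

\emph{Proof idea.} The terms of Eq.~\eqref{eq:W} with $j=k-1$ vanish only if the vertices of forward degree zero, which are independent, meet every $(k-1)$-clique. This condition encodes satisfiability, and a blow-up amplifies the gap (Appendix~\ref{app:proofs}).

\subsection{Joins with prices}\label{sec:joins}
By Proposition~\ref{prop:bench}, we can afford to list the cliques one size at a time. We now describe the passage from size $r-1$ to size $r$ abstractly.

An \emph{$r$-instance} $I$ has disjoint \emph{parts} $V_1,\dots,V_r$ of at most $n$ vertices each, and sets $R_1,\dots,R_r$ of \emph{faces}. A face in $R_i$ consists of one vertex from every part except $V_i$. We identify $I$ with its set of faces and discard vertices that lie in no face. A \emph{transversal} has one vertex in every part. It is a \emph{solution} if all its subsets of size $r-1$ are faces. Thus a $3$-instance is a tripartite graph, and its solutions are its triangles. The \emph{link} $I_a$ of a vertex $a$ is the $(r-1)$-instance with a face $f-a$ for each face $f\ni a$. We identify $f-a$ with $f$. Given an order, the \emph{forward link} $I^+_a\subseteq I_a$ consists of the faces whose first vertex is $a$.

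A \emph{plan} for a $3$-instance is an order, and the \emph{charge} of an edge is the smaller forward degree of its endpoints. For $r\ge4$, a plan is an order together with a plan for each forward link, and a face receives its charge from the forward link of its first vertex. Let $\opt(I)$ be the least total charge of a plan.

A \emph{price function} $p$ gives each face a value in $(0,\infty]$ and is constant on each $R_i$. For a set $D$ of faces, $p(D)$ is the sum of their prices. Put
\[
\Phi_p(I)=|I|+\min_{D\subseteq I}\big(p(D)+\opt(I\setminus D)\big).
\]
An \emph{answer} consists of a list of transversals and a set of \emph{dropped} faces, such that every solution is listed or contains a dropped face. The list may include repetitions and non-solutions. The \emph{cost} of a run of an algorithm is its running time plus the price of the faces it drops.

\begin{lemma}[Bounded overlap]\label{lem:overlap}
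If $I_1,\dots,I_s\subseteq I$ and every face lies in at most $g$ of them, then $\sum_j\Phi_p(I_j)\le g\,\Phi_p(I)$. In particular, $\Phi_p$ is monotone under inclusion.
\end{lemma}

\begin{theorem}[Priced joins]\label{thm:priced}
For every fixed $r\ge3$ and $\varepsilon>0$, there is a randomized algorithm that, given a nonempty $r$-instance $I$ and a price function $p$, always returns an answer and has expected cost $O(n^\varepsilon\,\Phi_p(I))$.
\end{theorem}

Finite prices are rationals with $O(\log n)$ bits. Theorem~\ref{thm:main} follows from the case of infinite prices.

\section{Competing with Hidden Orders}
We prove Theorem~\ref{thm:priced} by induction on $r$. Fix $\gamma\le\min\{1/3,\ \varepsilon/(6r+14)\}$ with $1/\gamma$ an integer, and set
\[
M=n^{\gamma},\qquad\Gamma=n^{\gamma^2},\qquad\Delta=(2r)^{r^2/\gamma}.
\]
Thus $\Delta$ is a constant and $M\ge\Gamma^3$. Since $n$ is only an upper bound on the part sizes, we may increase it by a constant factor. So we assume that $n$ is sufficiently large and that $\Gamma$ is a power of two. The notation $\tilde O$ hides powers of $\log n$.

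\subsection{Reductions and the recursion}
Suppose that every $R_i$ is nonempty, and give each face of $R_i$ the \emph{weight} $\omega=1/|R_i|$. A \emph{reduction} of $I$ consists of a list $L$ of transversals, a set $X$ of faces with $\omega(X)\le1/\Delta$, and a family $\mathcal F$ of subinstances, such that:
\begin{enumerate}
\item[(R1)] every solution is in $L$, contains a face of $X$, or is a solution of a member of $\mathcal F$;
\item[(R2)] every face lies in at most $\Gamma^3$ members of $\mathcal F$;
\item[(R3)] in every member of $\mathcal F$, some part is smaller than in $I$ by a factor of at least $\sqrt M$.
\end{enumerate}

\begin{proposition}[Reduction step]\label{prop:step}
Let $r=3$, or let $r\ge4$ and assume Theorem~\ref{thm:priced} for $r-1$ and all positive exponents. There is a randomized procedure that, given $I$ and a budget $B$ with $|I|\le B<n^r$, runs in time $O(M^9B)$ and either returns a reduction or reports failure. If $B\ge M^3\,\Phi_{B\omega}(I)$, it fails with probability at most $1/4$.
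\end{proposition}

\begin{algorithm}[H]
\caption{$\textsc{Solve}(I)$ with prices $p$}\label{alg:solve}
\begin{algorithmic}[1]
\State \textbf{if} some $R_i$ is empty \textbf{then return}
\For{$B=|I|,\,2|I|,\,4|I|,\dots$}
\State \textbf{if} $B\ge p(R_i)$ for some $i$ \textbf{then} drop $R_i$ and \textbf{return}
\State \textbf{if} $B\ge n^r$ \textbf{then} list all transversals and \textbf{return}
\If{the reduction step with budget $B$ returns $(L,X,\mathcal F)$}
\State list $L$
\State for each $i$, call \textsc{Solve} on $I$ with $R_i$ replaced by $R_i\cap X$
\State call \textsc{Solve} on each member of $\mathcal F$, and \textbf{return}
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:solve} is the algorithm of Theorem~\ref{thm:priced}. Each recursive call shrinks a set $R_i$ or a part by much more than it duplicates faces. Hence a face reaches only $n^{O(r\gamma)}$ calls, and Lemma~\ref{lem:overlap} bounds the total cost (Appendix~\ref{app:proofs}). It remains to build the reduction step.

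\subsection{Three parts: finding a large cut}
For $r=3$ we repeatedly remove vertices that are cheap to process, and vertices whose weight lies almost entirely in one $R_i$. If a good order exists, the remaining graph is nearly bipartite. Every triangle has an uncut edge, so the uncut edges of a large cut can be put in $X$. Appendix~\ref{app:step} gives the details. We find the cut with the following known result, the only outside algorithmic theorem that we use.

\begin{fact}[{\cite{gw,ak} and \cite[Appendix A.1]{trevisan}}]\label{fact:cut}
For every constant $\zeta>0$ there are a constant $\zeta'>0$ and a randomized algorithm with the following property. Given a multigraph with $s$ edges in which some cut leaves at most $\zeta's$ edges uncut, it finds, with probability at least $3/4$, a cut that leaves at most $\zeta s$ edges uncut. It runs in time $s\log^{O(1)}s$.
\end{fact}

This is Goemans--Williamson rounding applied to the Arora--Kale solver, after Trevisan's degree reduction.

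\subsection{More parts: cheap links or a small dense set}\label{sec:more}
Let $r\ge4$, and write $\Phi=\Phi_{B\omega}$. For $a\in V_i$, put
\[
\mu(a)=r^{-2}\big(\omega(\{f\in I:a\in f\})+1/|V_i|\big).
\]
Since $\omega(I)=r$ and each face has $r-1$ vertices, $\mu$ is a probability measure. The procedure maintains a shrinking subinstance $J\subseteq I$ and a set of \emph{live} vertices that includes all vertices of $J$. Both $\omega$ and $\mu$ stay fixed. Put $c(x,x)=0$, and for distinct vertices $x,y$ and a vertex set $S$ put
\[
c(x,y)=r^{-3}\,\omega(\{f\in J:x,y\in f\}),\qquad e(S)=\sum_{x,y\in S}c(x,y).
\]
The last sum is over ordered pairs. Note that $\sum_yc(x,y)\le\mu(x)$. Set
\[
T=r/\gamma^2,\qquad\rho=\Gamma^{-1/(2T+4)},\qquad\lambda=4r^3\rho.
\]
Call a live vertex $a$ \emph{easy} if $\Phi(J_a)\le\lambda B\mu(a)$. This condition concerns the whole link and mentions no order, so we can handle easy vertices by induction.

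\begin{lemma}[Cheap links or a dense prefix]\label{lem:prefix}
Suppose that $\Phi(J)\le BM^{-3}$ and that the live vertices have measure more than $M^{-2}$. Then the easy vertices have measure at least $M^{-2}/2$, or some set $S$ satisfies
\begin{equation}\label{eq:dense}
M^{-2}\le\mu(S)\le\Gamma M^{-2},\qquad e(S)\ge\rho\,\mu(S).
\end{equation}
\end{lemma}

\begin{proof}
Fix a set $D$ and a plan that attain $\Phi(J)$, and extend the top-level order of the plan to all live vertices. The forward links partition $J$, and both $D$ and the plan restrict to them. Hence $\sum_a\Phi(J_a^+)\le\Phi(J)$.

Let $b(a)=\omega(J_a\setminus J_a^+)$ be the weight of the faces that contain $a$ and an earlier vertex. We may delete these faces from the link at their price. Each price is at least one because $B\ge|I|$, so the price also bounds their contribution to $|J_a|$. Therefore
\[
\Phi(J_a)\le\Phi(J_a^+)+2B\,b(a).
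\]

Let $S$ be the shortest prefix of the live vertices with $\mu(S)\ge M^{-2}$. For $a\in S$, each face counted by $b(a)$ contains an earlier vertex of $S$, so $2\sum_{a\in S}b(a)\le r^3e(S)$. Suppose that the easy vertices have measure less than $M^{-2}/2$. Then the other vertices of $S$ have measure at least $\mu(S)/2$. Summing the displayed inequality over them and dividing by $B$ gives
\[
\lambda\mu(S)/2\le M^{-3}+r^3e(S).
\]
Since $M^{-3}\le\lambda\mu(S)/4$, we obtain $e(S)\ge\rho\mu(S)$.

Finally, let $z$ be the last vertex of $S$. Every pair counted by $e(S)$ meets $S-z$, so $e(S)\le2\mu(S-z)\le2M^{-2}$. Thus $\mu(S)\le2M^{-2}/\rho\le\Gamma M^{-2}$.
\end{proof}

We need not find $S$ itself. Call a vertex set $Z$ a \emph{cluster} if
\[
\mu(Z)\le1/M,\qquad e(Z)\ge\mu(Z)/(2\Gamma^2),\qquad e(Z)\ge M^{-4}.
\]

\begin{lemma}[Finding a cluster]\label{lem:cluster}
There is a randomized algorithm that runs in time $\tilde O(M^4|I|)$ and returns a cluster or nothing. If some set satisfies \eqref{eq:dense}, it returns a cluster with probability at least $1/2$.
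\end{lemma}

The proof is in Appendix~\ref{app:cluster}. The reduction step now repeatedly removes easy vertices, and removes the faces that have two vertices in a cluster. A solution lost in the second way has two vertices in a cluster $Z$, say in the parts $V_i$ and $V_j$. We recover it from the subinstance in which these two parts are restricted to $Z$. A face misses only one part, so it has a vertex in $V_i\cup V_j$, and it is copied only for the clusters that contain this vertex. This keeps the overlap small. Appendix~\ref{app:step} gives the full procedure.

\section{Conclusion}
For every fixed clique size, knowing the best vertex orders is worth at most a factor $n^\varepsilon$ in running time, even when every recursive call has its own order. The hidden orders appear only in the analysis, where they guarantee that a large cut, a cheap link or a cluster exists. The algorithm can find each of these directly, which is why Theorem~\ref{thm:hard} does not obstruct it.

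\paragraph{Limitations.}
The algorithm is randomized, its constants grow very quickly with $k$ and $1/\varepsilon$, and it does not run in linear space. The benchmark does not cover listers that prune calls by coloring \cite{li}, branch on edges \cite{ebb}, or skip parts of sorted lists. Theorem~\ref{thm:hard} concerns the cost $W_k$ only. We prove no such hardness for $\OPT_k$.

\paragraph{Future directions.}
For $k\ge4$, it is natural to ask whether $n^\varepsilon$ can be replaced by a polylogarithmic factor, and whether one can compete with the best edge orders or with color pruning. Our splitting uses the fact that each face misses only one part, so other patterns and joins will need a further idea.

\appendix
\section{Proofs}\label{app:proofs}

\paragraph{Proposition~\ref{prop:bench}.}
The calls with $|P|=r-3$ make at least $\sum_P\Lambda_{G[C(P)]}(\pi_P)$ tests. Unrolling the definition shows that $\Lambda^*_r(G)$ is the minimum of this sum over all choices of orders. Summing over $r$ gives the first claim. For the second, the triangle lister finds each triangle by a separate test, which settles $r=3$. For $r\ge4$, each $r$-clique consists of its first vertex $v$ and an $(r-1)$-clique of $G[N^+_\pi(v)]$, so induction applies.

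\paragraph{Lemma~\ref{lem:overlap}.}
Fix a set $D$ and a plan that attain $\Phi_p(I)$. Each face contributes one plus its price if it is in $D$, and one plus its charge otherwise. For $I_j$, delete $D\cap I_j$ and restrict all orders of the plan. At every level a face keeps its first vertex, and at the last level forward degrees can only decrease. So no face contributes more than it did in $I$. Summing over $j$ proves the lemma.

\paragraph{Theorem~\ref{thm:priced}, given Proposition~\ref{prop:step} for the same $r$.}
Consider a call of Algorithm~\ref{alg:solve} on a nonempty instance $I'$. The reduction step runs only when $B<p(R_i)$ for all $i$. Then $B\omega\le p$, and so $\Phi_{B\omega}(I')\le\Phi_p(I')$. Once $B\ge M^3\Phi_p(I')$, each iteration therefore ends the loop with probability at least $3/4$. The budget only doubles, so the expected sum of the budgets is $O(M^3\Phi_p(I'))$. Lines 3 and 4 cost $O(B)$ when they apply. Hence the expected cost of the call, excluding its descendants, is $O(M^{12}\Phi_p(I'))$. Empty instances are skipped.

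Along a path of the recursion, no set $R_i$ and no part grows. A call from line 7 divides $\prod_i|R_i|\le n^{r^2}$ by at least $\Delta$, because $|R_i\cap X|\le|R_i|/\Delta$. A call from line 8 divides $\prod_i|V_i|\le n^r$ by at least $\sqrt M$. The path ends if either product becomes zero. So it has at most $\alpha=1+r^2\log_\Delta n$ calls of the first kind and at most $\beta=1+2r/\gamma$ of the second. In particular the algorithm terminates, and by (R1) it returns an answer.

A face passes to at most $r$ children of the first kind and at most $\Gamma^3$ of the second. There are fewer than $2^{\alpha+\beta+1}$ sequences of kinds. Thus the number of calls that contain a given face is at most
\[
2^{\alpha+\beta+1}\,r^{\alpha}\,\Gamma^{3\beta}=O\big(n^{\gamma+3\gamma^2+6r\gamma}\big)=O\big(n^{(6r+2)\gamma}\big).
\]
By Lemma~\ref{lem:overlap}, in every execution the sum of $\Phi_p(I')$ over all calls is $O(n^{(6r+2)\gamma}\Phi_p(I))$. The expected total cost is therefore $O(n^{(6r+14)\gamma}\Phi_p(I))=O(n^\varepsilon\Phi_p(I))$.

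\paragraph{Theorem~\ref{thm:main}, given Theorem~\ref{thm:priced}.}
Let $I_r(G)$ have $r$ copies of $V$ as its parts. Its faces are all placements of the vertices of an $(r-1)$-clique in distinct parts, so each such clique gives $r!$ faces. Its solutions are the placements of the $r$-cliques. We claim that
\[
\opt(I_r(G))\le2\,r!\,\Lambda^*_r(G).
\]
Take an order $\pi$ that attains $\Lambda_r^*(G)$, and replace each vertex by its copies, placed consecutively. For $r=3$, each edge has six copies and forward degrees double, so the total charge is $12\Lambda_G(\pi)$. For $r\ge4$, the forward link of each of the $r$ copies of $v$ is isomorphic to $I_{r-1}(G[N^+_\pi(v)])$, and the claim follows by induction.

With Proposition~\ref{prop:bench}, the claim gives $\Phi_\infty(I_r(G))=O(\OPT_k(G))$ for $3\le r\le k$. For these $r$ in turn, build $I_r(G)$ from the $(r-1)$-cliques, stopping if there are none. Run Algorithm~\ref{alg:solve} with infinite prices and exponent $\varepsilon/2$. It drops nothing, so it lists every solution. Discard the listed sets that are not cliques, and remove repetitions by sorting. This costs one further logarithmic factor.

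\paragraph{Theorem~\ref{thm:hard}.}
Take a CNF formula in which each clause has exactly $k-1\ge3$ literals on distinct variables. Deciding satisfiability of such formulas is NP-hard. As in Karp's reduction \cite{karp}, let $H$ have one vertex for each occurrence of a literal. Join two occurrences if they are in the same clause or are complementary. An edge of the second type is in no triangle, because no clause repeats a variable and no three literals are pairwise complementary. So the $(k-1)$-cliques of $H$ are exactly the clauses. The formula is satisfiable if and only if some independent set meets all of them.

Let $h=|V(H)|$ and $t=h^{\lceil3k/\varepsilon\rceil}$. Form $G$ by replacing each vertex of $H$ with an independent class of $ht$ vertices, and each edge with a complete bipartite graph. Then $n=h^2t$.

Suppose that the formula is satisfiable. Place last the classes of an independent set that meets all clauses. The last vertex of each $(k-1)$-clique of $G$ then has forward degree zero. Each $j\le k-2$ contributes at most $n^{k-1}$ to Eq.~\eqref{eq:W}, so $m+W_k\le kn^{k-1}$.

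Suppose that it is unsatisfiable, and take any order of $G$. Scan the order, and end a segment as soon as it holds $t$ vertices of a class that has not yet been selected. Select that class and those $t$ vertices. An unselected class loses fewer than $t$ vertices per segment, so every class is eventually selected. We obtain sets $A_x$, $x\in V(H)$, in disjoint segments, and hence an order of $H$. The vertices of forward degree zero in this order are independent, so they miss some clause. The last vertex $x$ of that clause therefore has a later neighbor $y$. The selected sets of the clause span $t^{k-1}$ cliques $P+v$ with $v\in A_x$ last. Each has $C(P)\supseteq A_x$ and $N^+(v)\supseteq A_y$. Hence $W_k\ge t^k=n^k/h^{2k}$.

The ratio between the two bounds is $n/(kh^{2k})>n^{1-\varepsilon}$.

\section{The Reduction Step}\label{app:step}
We prove Proposition~\ref{prop:step}.

\subsection{Three parts}
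\paragraph{Procedure.}
We take $\mathcal F=\emptyset$. Let $N_i=|R_i|$ be the initial sizes, numbered so that $N_1\le N_2\le N_3$. A vertex $a$ has edges in two of the sets, say $R_i$ and $R_j$. Let $d_i,d_j$ be its current degrees in them, and let $w(a)=d_i/N_i+d_j/N_j$. Apply the following rules, with $i$ and $j$ in either role, for as long as possible.
\begin{enumerate}
\item If $d_id_j\le Bw(a)$, add to $L$ the $d_id_j$ transversals formed by one edge of each kind at $a$, and delete $a$.
\item If $d_i/N_i\le w(a)/(6\Delta)$, add to $X$ the current edges of $R_i$ at $a$, and delete $a$.
\end{enumerate}
A triangle through $a$ uses one edge of each kind at $a$, so every triangle destroyed is in $L$ or has an edge in $X$. The values $w(a)$ at deletion sum to at most $\omega(I)=3$. So the rules take time $\tilde O(B)$ and add weight at most $1/(2\Delta)$ to $X$.

Let $J$ be the remaining graph. If $\omega(J)\le1/(2\Delta)$, add $J$ to $X$ and finish. Otherwise replace each edge of $J\cap R_i$ by $\lceil N_3/N_i\rceil$ parallel edges. This multiplicity is between $N_3$ and $2N_3$ times the weight of the edge, so there are at most $6N_3$ edges. Apply Fact~\ref{fact:cut} with $\zeta=1/(12\Delta)$. If the uncut edges of $J$ weigh at most $1/(2\Delta)$, add them to $X$. This gives a reduction, since every triangle has an uncut edge. Otherwise report failure.

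\paragraph{Success probability.}
Let $\theta=M^{-3}$ and assume that $\Phi_{B\omega}(I)\le\theta B$. We show that some cut of $J$ leaves weight $O(\Delta^2\theta)$ uncut. This is an $O(\Delta^3\theta)=o(1)$ fraction of the multigraph. Fact~\ref{fact:cut} then yields uncut weight at most $6\zeta=1/(2\Delta)$ with probability at least $3/4$.

Since neither rule applies, every vertex $a$ of $J$ satisfies, with $i$ and $j$ in either role,
\begin{equation}\label{eq:stuck}
d_j>B/N_i,\qquad w(a)<6\Delta\,d_i/N_i.
\end{equation}
By Lemma~\ref{lem:overlap} there are $D\subseteq J$ and an order $\pi$ with $B\omega(D)+\Lambda_{J\setminus D}(\pi)\le\theta B$. Let each edge of $J\setminus D$ put a red token on its earlier endpoint, and a blue token on an endpoint of smaller forward degree, breaking ties arbitrarily. If $a$ receives $x_a$ red and $y_a$ blue tokens, then $\Lambda_{J\setminus D}(\pi)=\sum_ax_ay_a$.

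The \emph{main} edges of a vertex are its edges of $J$ in the set of larger index. This set is $R_3$ for $V_1\cup V_2$, and $R_2$ for $V_3$. Color a vertex red if it holds the red tokens of at least a quarter of its main edges. Otherwise color it blue if the same holds for blue tokens, and gray if not. Call an edge \emph{bad} if it is in $D$, puts a blue token on a red vertex, or puts a red token on a blue vertex. Every edge with two red endpoints or two blue endpoints is bad.

Let $a$ be red, with its main edges in $R_j$ and its other edges in $R_i$. By \eqref{eq:stuck}, $x_a\ge d_j/4>B/(4N_i)$. Each edge at $a$ weighs at most $1/N_i$. So the edges that put blue tokens on $a$ weigh at most $y_a/N_i\le4x_ay_a/B$. Blue vertices are symmetric. Hence the bad edges weigh at most $\omega(D)+4\Lambda_{J\setminus D}(\pi)/B\le4\theta$.

It remains to bound the weight at gray vertices. More than half of the main edges of a gray vertex put no token on it. Each such edge is bad, or puts both tokens on another gray vertex. Let $g$ be the weight of the main edges, summed over the gray vertices of $V_1\cup V_2$. These edges are main at both ends, and a gray vertex holds both tokens of less than a quarter of its main edges. A bad edge is counted at most twice. Therefore
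\[
g/2\le8\theta+g/4,\qquad\text{so}\qquad g\le32\theta.
\]
Let $g'$ be the same sum for $V_3$. The main edges of $V_3$ lead to $V_1$, and by \eqref{eq:stuck} all edges at gray vertices of $V_1$ together weigh at most $6\Delta g$. Therefore $g'/2\le4\theta+6\Delta g$. By \eqref{eq:stuck} again, the edges at gray vertices weigh at most $6\Delta(g+g')=O(\Delta^2\theta)$. The cut between the red vertices and the rest leaves only bad edges and edges at gray vertices uncut, as required.

\subsection{Four or more parts}
We use the notation of Section~\ref{sec:more}. Up to a constant factor, $1/\lambda$ is a fixed positive power of $n$. So Theorem~\ref{thm:priced} for $r-1$, with a small enough exponent, gives an algorithm $\mathcal A$ whose expected cost on a nonempty link $J_a$, with prices $B\omega$, is at most $\Phi(J_a)/(6\Delta\lambda)$.

\paragraph{Procedure.}
Start with $J=I$ and all vertices live. While the live vertices have measure more than $M^{-2}$, perform the following round. Report failure if more than $2M^4$ rounds are needed.
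\begin{enumerate}
\item For each live $a$ with $J_a$ nonempty, run $\mathcal A$ on $J_a$ with prices $B\omega$, independently $\Theta(\log n)$ times. Abort each run after time $B\mu(a)/(3\Delta)$. If some run finishes with cost at most $B\mu(a)/(3\Delta)$, take one such run and \emph{retire} $a$: add its list, with $a$ restored, to $L$, and add its dropped faces to $X$. Also retire each live vertex with an empty link. Retired vertices are no longer live.
\item Run the algorithm of Lemma~\ref{lem:cluster} independently $\Theta(\log n)$ times. If it finds a cluster, record one.
\item Delete from $J$ every face that contains a retired vertex or two vertices of the cluster just recorded.
\end{enumerate}
After the last round, add the remaining faces of $J$ to $X$. Call a vertex \emph{crowded} if it lies in more than $6r^2\Delta\Gamma^2$ recorded clusters. Add to $X$ all faces of $I$ that contain a crowded vertex, and remove the crowded vertices from the clusters. Finally, for each recorded cluster $Z$ and each pair $i<j$, put in $\mathcal F$ the instance
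\[
I[Z,i,j]=\{f\in I:\ f\cap(V_i\cup V_j)\subseteq Z\}.
\]

\paragraph{The output is a reduction.}
The set $X$ has three sources, and each contributes weight at most $1/(3\Delta)$. First, a vertex $a$ is retired at most once, and the faces dropped for it have price at most $B\mu(a)/(3\Delta)$, hence weight at most $\mu(a)/(3\Delta)$. Second, the final $J$ has only live vertices, so it weighs at most $r^2M^{-2}\le1/(3\Delta)$. Third, the sum of all $c(x,y)$ starts at most one, and a round that records $Z$ lowers it by at least the value of $e(Z)$ in that round. So the recorded clusters have total measure at most $2\Gamma^2$. The crowded vertices then have measure at most $1/(3r^2\Delta)$, and their faces weigh at most $1/(3\Delta)$.

For (R1), take a solution. If all its faces survive to the end, they are in $X$. Otherwise consider the first round that deletes one of them. If this round retires a vertex $a$ of the solution, the other vertices form a solution of $J_a$. The answer of $\mathcal A$ then puts our solution in $L$, or one of its faces in $X$. If not, the solution has two vertices in the recorded cluster $Z$, say in $V_i$ and $V_j$. If either is crowded, the solution has a face in $X$. Otherwise it is a solution of $I[Z,i,j]$.

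For (R2), fix a face $f$ and a pair $i<j$, and choose a vertex of $f$ in $V_i\cup V_j$. If $f\in I[Z,i,j]$, then this vertex lies in $Z$ and is not crowded. So $f$ lies in at most $\binom r2\cdot6r^2\Delta\Gamma^2\le\Gamma^3$ members of $\mathcal F$.

For (R3), the $i$th part of $I[Z,i,j]$ lies in $Z\cap V_i$. Each vertex of $V_i$ has measure at least $1/(r^2|V_i|)$, so $|Z\cap V_i|\le r^2|V_i|/M\le|V_i|/\sqrt M$.

\paragraph{Time and success probability.}
In each round, steps 1 and 3 take time $\tilde O(B)$ and step 2 takes time $\tilde O(M^4|I|)$. We build $\mathcal F$ in time $\tilde O(M^4|I|)$ by going through the clusters at the vertices of each face. The total is $\tilde O(M^8B)=O(M^9B)$.

Assume that $B\ge M^3\Phi(I)$. By Lemma~\ref{lem:overlap}, Lemma~\ref{lem:prefix} applies at the start of every round. For an easy vertex $a$, a run of $\mathcal A$ has expected cost at most $B\mu(a)/(6\Delta)$, so by Markov's inequality it succeeds with probability at least $1/2$. Thus in either case of Lemma~\ref{lem:prefix}, with probability at least $1-n^{-3}$, the round retires measure at least $M^{-2}/2$ or records a cluster. The first outcome occurs at most $2M^2$ times. The second occurs at most $M^4$ times, because a cluster has $e(Z)\ge M^{-4}$. Since $2M^2+M^4<2M^4$, the procedure fails with probability at most $2M^4n^{-3}\le1/4$.

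\section{Finding a Cluster}\label{app:cluster}
We prove Lemma~\ref{lem:cluster}. Put $N=r^2|I|$, so that $N\le n^r=\Gamma^T$. Every vertex has $\mu(x)\ge1/N$, and $c$ has at most $N$ nonzero entries. Let $t=T+1$ and $\rho_0=\rho/8$. For large $n$,
\begin{equation}\label{eq:rho}
\rho_0^{\,t+1}=8^{-(t+1)}\,\Gamma^{-1/2}\ge(t+1)/\Gamma.
\end{equation}

\paragraph{One trial.}
Let $K(x,y)$ be $c(x,y)/\mu(x)$ rounded down to a power of two, with zero left unchanged. The rows of $K$ sum to at most one. The rounding lets us compute exactly with numbers of $O(\log n)$ bits. Choose $s$ uniformly among the powers of two in $[1,N]$. Draw $s$ independent \emph{sources} from $\mu$, let $\nu_0$ be their empirical distribution, and let $\nu_i=\nu_0K^i$. The set
\[
U=\Big\{x:\ \sum_{i=0}^t\nu_i(x)\ge(t+1)M\mu(x)\Big\}
\]
has $\mu(U)\le1/M$. Starting from $Z=U$, repeatedly delete any $x$ with $2\sum_{y\in Z}c(x,y)<\Gamma^{-2}\mu(x)$. The final set satisfies $e(Z)\ge\mu(Z)/(2\Gamma^2)$. Return it if $e(Z)\ge M^{-4}$, in which case it is a cluster. A trial takes time $\tilde O(N)$.

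Let $\psi(Y)=e(Y)-\Gamma^{-2}\mu(Y)$, and let $Y^*$ maximize $\psi$ over the subsets of $U$. Each $x\in Y^*$ has $2\sum_{y\in Y^*}c(x,y)\ge\Gamma^{-2}\mu(x)$, so no vertex of $Y^*$ is ever deleted. Hence $e(Z)\ge\psi(Y)$ for every $Y\subseteq U$. We show that for one value of $s$, some $Y\subseteq U$ has $\psi(Y)\ge M^{-4}$ with probability at least $M^{-4}$. Then $O(M^4\log N)$ trials suffice.

\paragraph{The walk inside the dense set.}
Let $S$ satisfy \eqref{eq:dense}, and let $S'\subseteq S$ maximize $e(S')-\rho\mu(S')/2$. Write $e_0=e(S')$ and $d(x)=\sum_{y\in S'}c(x,y)$. Comparing $S'$ with $S$ and with $S'-x$ gives
\[
\rho M^{-2}/2\le e_0\le\Gamma M^{-2},\qquad\rho\mu(x)/4\le d(x)\le\mu(x)\quad(x\in S').
\]
The chain $Q(x,y)=c(x,y)/d(x)$ on $S'$ is reversible, with stationary distribution $\sigma(x)=d(x)/e_0$. On $S'$ we have
\begin{equation}\label{eq:compare}
K(x,y)\ge\rho_0Q(x,y),\qquad\rho_0\mu(x)\le e_0\sigma(x)\le\mu(x).
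\end{equation}
Let $q_i(z,x)=Q^i(z,x)/\sigma(x)$. This function is symmetric, and $\sum_x\sigma(x)q_i(z,x)=1$. Moreover,
\[
q_i(z,x)\le1/\sigma(x)\le e_0N/\rho_0\le N\le\Gamma^T.
\]

\paragraph{A step at which the walk spreads slowly.}
Let $x_0,\dots,x_t$ be a stationary path of $Q$. For each $i$, the event $q_i(x_0,x_i)\le1/\Gamma$ has probability at most $1/\Gamma$. So with probability at least $1/2$, all $T+2$ numbers $\lceil\log_\Gamma q_i(x_0,x_i)\rceil$ lie in $\{0,\dots,T\}$. They cannot then be strictly decreasing. There are $t$ steps and $t$ possible values. Hence there are a fixed $j<t$ and a fixed $\ell\ge1/\Gamma$ such that, with probability at least $\kappa=1/(2t^2)$,
\[
\ell<q_j(x_0,x_j)\le\Gamma\ell\qquad\text{and}\qquad q_{j+1}(x_0,x_{j+1})>\ell.
\]
In particular $\ell\le e_0N/\rho_0$. For $x,y\in S'$, let
\[
A_{xy}=\{z\in S':\ \ell<q_j(z,x)\le\Gamma\ell,\ \ q_{j+1}(z,y)>\ell\}.
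\]
The probability that $(x_0,x_j,x_{j+1})=(z,x,y)$ is $\sigma(z)\,q_j(z,x)\,c(x,y)/e_0$. With \eqref{eq:compare}, this gives
\begin{equation}\label{eq:mass}
\sum_{x,y\in S'}c(x,y)\,\mu(A_{xy})\ge\frac{\kappa e_0^2}{\Gamma\ell}.
\end{equation}

\paragraph{The right number of sources.}
Put $s^*=\ell/(\Gamma Me_0)$. The bounds on $\ell$ and $e_0$ give
\[
1\le M/\Gamma^3\le s^*\le N/(\rho_0\Gamma M)\le N.
\]
Consider the trial in which $s$ is the power of two in $(s^*/2,s^*]$. For $z\in S'$, let $Y_z$ consist of the $x\in S'$ with $q_j(z,x)>\ell$ or $q_{j+1}(z,x)>\ell$. Let $Y$ be the union of the sets $Y_z$ over the sources $z\in S'$. If $x\in Y$, then by \eqref{eq:compare} and \eqref{eq:rho}, for some $i\le t$,
\[
\nu_i(x)\ge\frac{\rho_0^{\,t}\,\ell\,\sigma(x)}{s}\ge\frac{\rho_0^{\,t+1}\ell\,\mu(x)}{s\,e_0}\ge(t+1)M\mu(x).
\]
So $Y\subseteq U$.

Put $\xi=se_0^2/\ell$, so that $\xi\ge e_0/(2\Gamma M)$. Markov's inequality gives $\sigma(Y_z)\le2/\ell$. By \eqref{eq:compare}, $\mu(Y_z)\le2e_0/(\rho_0\ell)$ and $\mu(S')\le e_0/\rho_0$. The expected number of sources in $S'$ is $s\mu(S')$, and so
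\[
\mathbb E\,\mu(Y)\le2\xi/\rho_0^2.
\]
By the symmetry of $q_j$, we also have $\sigma(A_{xy})\le1/\ell$, so $s\mu(A_{xy})\le se_0/(\rho_0\ell)\le1$. Thus $A_{xy}$ contains a source with probability at least $s\mu(A_{xy})/2$. In that event both $x$ and $y$ lie in $Y$. By \eqref{eq:mass},
\[
\mathbb E\,e(Y)\ge\kappa\xi/(2\Gamma).
\]
Since $\rho_0^2\Gamma\to\infty$ and $M\ge\Gamma^3$, for large $n$ we conclude that
\[
\mathbb E\,\psi(Y)\ge\xi\Big(\frac{\kappa}{2\Gamma}-\frac{2}{\rho_0^2\Gamma^2}\Big)\ge\frac{\kappa\xi}{4\Gamma}\ge\frac{\kappa\rho}{16\,\Gamma^2M^3}\ge2M^{-4}.
\]
As $\psi(Y)\le1$ always, $\psi(Y)\ge M^{-4}$ holds with probability at least $M^{-4}$. This proves the lemma.

\end{document}
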